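# How Many Users Does Ability Discovery Need? Exact Thresholds for Ranking without an Answer Key

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ability discovery asks for a ranking of users from their answers to multiple-choice questions whose correct options are unknown. Chen, Mitra, Ravi and Gatterbauer showed that their method HITSnDIFFs (HnD) solves the noise-free case, and evaluated it on models from Item Response Theory (IRT). We ask when these models determine the ranking at all, if the users are fixed, the questions are unlimited, and every question has its own unknown parameters.

We give the exact answer for all seven models of their paper. *Four* users are necessary and sufficient for the 1PL, GLAD, 2PL, graded response and Bock models. *Five* are necessary and sufficient for the 3PL model. For Samejima's model, *no number of users* suffices. Five users suffice for all items with monotone likelihood ratios, whatever the number of options. Our algorithm for this class counts how quartets of users split, and it is also exact in the noise-free case. In contrast, no method that sees only the user–option graph is statistically consistent under the Bock model with three or more options. This covers HITS, ABH and HnD.

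## I. Introduction

**Motivation.** In some applications questions are plentiful and users are few.

**Example 1 (Ranking language models).** An engineer has five language models and a million multiple-choice questions without a key. The questions differ in difficulty and in how tempting their wrong options are. She can see which models agree on each question. Does this determine their ranking? Would it with four models, or if the models guess?

**The identification problem.** Chen et al. [1] introduced ability discovery for such heterogeneous questions. They proved that HnD recovers the ranking when the response matrix has a unique row order with the Consecutive Ones Property (C1P), as does the earlier spectral method ABH [2]. For noisy IRT responses their evidence is experimental.

More questions need not remove the noise, because each question brings new unknown parameters along with its few answers. This is an incidental parameter problem [3] in which even the order of the options is incidental. We ask how many users it takes to overcome it.

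**Our approach.** Two users who disagree on a question cannot be compared without a key. Suppose, however, that a second pair disagrees over the same two options. Then the better members of the two pairs tend to be on the same side. So pairs of users can orient each other, and no item parameter needs to be estimated.

**Contributions.**

(1) We determine the number of users needed to identify the ranking up to reversal.

| Model | Users needed | Theorem |
|---|---|---|
| 1PL, GLAD, 2PL, GRM, Bock | 4 | 1, 2 |
| 3PL; the class of all monotone likelihood ratio items | 5 | 1, 3 |
| Samejima | no number suffices | 4 |
| Stochastically increasing answers, at least 3 options | no number suffices | 5 |

(2) We give one algorithm that is exact on C1P inputs and converges to the true ranking in the first two rows whenever there are at least five users. For equally spaced abilities, it needs only a constant factor more questions than a method that knows the key and all item parameters.

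(3) We show that existing spectral methods lack this guarantee. On easy 1PL questions, HnD and ABH place the worst user next to the best (Theorem 6). Under the Bock model, every method based on the user–option graph fails on some instance (Theorem 7).

**Outline.** Section II defines the problem. Section III gives the positive results and Section IV the negative ones. Section V discusses related work and Section VI concludes. The Appendix contains the full proofs.

## II. Formal setup

### A. Problem formulation

There are $m\ge3$ users with distinct real abilities. In the analysis we number them so that $\theta_1<\dots<\theta_m$. As in [1], a ranking and its reverse count as the same.

An *item* with $k\ge2$ options consists of positive functions $P_1,\dots,P_k$ on $\mathbb R$ that sum to 1. User $j$ gives an answer $A_j$ with distribution $p_j=(P_h(\theta_j))_{h\in[k]}$, independently of the other users. A *model* is a set of items, a *pool* is a probability distribution on the model, and an *instance* is an ability vector together with a pool.

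Each of $n$ questions is an independent draw from the pool, with its option labels shuffled at random. A question therefore reveals only its *pattern*: the partition of the users into blocks that gave the same answer. These blocks are the nonzero columns of the binary response matrix $C$ of [1]. We write $\pi$ for the law of the pattern. For example, with four users, $\pi(12|34)=\Pr[A_1=A_2\ne A_3=A_4]$.

**Definition 1 (Threshold).** A model is *identifiable with $m$ users* if any two $m$-user instances with the same pattern law have the same ranking. Its *threshold* is the least $m_0\ge3$ such that it is identifiable for all $m\ge m_0$, or $\infty$ if there is none.

**Observation 1.** Suppose the pattern law of an instance is invariant under a permutation of the users other than the identity and the reversal. Permuting the abilities then gives another ranking with the same law. For every $n$, every method errs with probability at least $1/2$ on one of the two instances.

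### B. IRT models

Let $\sigma(x)=1/(1+e^{-x})$ and $a>0$. The models of [1] are as follows.

- **3PL** has $k=2$ and $P_2=c+(1-c)\sigma(a(\theta-b))$ with $0\le c<1$. Its special cases are **2PL** ($c=0$), **1PL** ($c=0$, $a=1$) and **GLAD** ($c=b=0$).
- **GRM** has $P_h=P^*_h-P^*_{h+1}$. Here $P_1^*=1$, $P^*_{k+1}=0$, and otherwise $P_h^*=\sigma(a(\theta-b_h))$ with $b_2<\dots<b_k$.
- **Bock** has $P_h\propto e^{\alpha_h\theta+\beta_h}$ with distinct slopes $\alpha_h$.
- **Samejima** has $P_h\propto e^{\alpha_h\theta+\beta_h}+e^{\alpha_0\theta+\beta_0}/k$. We only need the items with $\alpha_0<\alpha_1<\dots<\alpha_k$, whose correct option is $k$. These are exactly the items
$$P_h\propto 1+B_he^{a_h\theta},\qquad B_h>0,\quad 0<a_1<\dots<a_k. \tag{1}$$

**Definition 2.** An item is *ordered* if its options can be numbered so that $P_g/P_h$ is nondecreasing for all $h<g$ and $P_k/P_1$ is strictly increasing. It is *log-concave* if every $\log P_h$ is concave.

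The first property is the usual monotone likelihood ratio condition. The numbering is unknown to the algorithm.

**Observation 2.** All 1PL, GLAD, 2PL, GRM and Bock items are ordered and log-concave. All 3PL items are ordered.

Indeed, $(\log P_h)'$ equals $a(1-P_h^*-P_{h+1}^*)$ for GRM and $\alpha_h-\sum_g\alpha_gP_g$ for Bock. Both expressions decrease in $\theta$. Both strictly increase in $h$, once the Bock slopes are sorted. The 2PL model is GRM with $k=2$, and for 3PL the function $P_2$ is strictly increasing.

## III. Ranking by quartets

### A. The quartet inequality

For two different pairs of users $(u,v)$ and $(r,s)$, define
$$\chi(uv;rs)=\mathbb 1[A_u=A_r,\ A_v=A_s]-\mathbb 1[A_u=A_s,\ A_v=A_r].$$
This depends only on the pattern, and it changes sign when either pair is reversed. Let $N(uv;rs)$ be its sum over the $n$ questions, and let $Q(uv;rs)$ be its expectation.

**Lemma 1.** Let the pool consist of ordered items. If $u<v$ and $r<s$ are four distinct users, then $Q(uv;rs)>0$.

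*Proof.* Fix an item and put $D_{uv}^{hg}=p_{uh}p_{vg}-p_{ug}p_{vh}$. Independence and the Cauchy–Binet formula give
$$\mathbb E\chi=\langle p_u,p_r\rangle\langle p_v,p_s\rangle-\langle p_u,p_s\rangle\langle p_v,p_r\rangle=\sum_{h<g}D^{hg}_{uv}D^{hg}_{rs}. \tag{2}$$
In the numbering of Definition 2, every factor is nonnegative, and those with $(h,g)=(1,k)$ are positive. Now average over the pool. ∎

### B. Five users suffice

The sign of $Q$ tells us whether two disjoint pairs point the same way. Consider the graph whose vertices are the pairs of users and whose edges join disjoint pairs. It is connected for $m\ge5$, because two overlapping pairs leave two users free. For $m=5$ it is the Petersen graph. This suggests the following algorithm.

> **Algorithm 1 (QuartetSort)**
>
> 1. Take the unordered pairs of users as vertices. Join two pairs if their count $N$ is nonzero.
> 2. Build a spanning forest greedily. First scan the edges between disjoint pairs by decreasing $|N|$, then the edges between overlapping pairs.
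> 3. In each tree, orient one pair arbitrarily. Orient the others so that $N>0$ on every tree edge.
> 4. Rank the users by the number of pairs in which they come second.

The running time is $O(m^4(n+\log m))$. Let the *margin* $\gamma$ be the largest number such that the edges between disjoint pairs with $|Q|\ge\gamma$ connect all pairs.

**Theorem 1.**

(a) If $C$ has a unique C1P order, QuartetSort returns it.

(b) If $m\ge5$ and the pool consists of ordered items, then $\gamma>0$. QuartetSort returns the true ranking with probability at least $1-\delta$ whenever $n\ge8\gamma^{-2}\ln(m^4/\delta)$. In particular, the class of all ordered items is identifiable for $m\ge5$.

**Proof sketch.** In (a), no edge has the wrong sign, and uniqueness of the order forces connectivity. In (b), the tree is complete before any edge with an unreliable sign is scanned.

**Corollary 1.** Fix a finite pool from any of the six models in Observation 2, and let the abilities be equally spaced in $[0,1]$. QuartetSort succeeds with probability $1-1/m$ from $O(m^2\log m)$ questions. Success probability $1/2$ requires $\Omega(m^2\log m)$ questions, even for a method that knows the option order and parameters of every question. The constants depend only on the pool.

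### C. Four users suffice without guessing

With four users, the graph of disjoint pairs has three components, and quartet counts cannot distinguish the ranking $1,2,3,4$ from $2,1,4,3$. Log-concavity supplies the missing information.

**Theorem 2.** Let $m=4$ and let the pool consist of ordered log-concave items. The following rule recovers the ranking from $\pi$.

1. Take a user who is most likely to dissent alone from the other three. This user is at an end of the ranking.
2. List the others by decreasing probability of siding with this user against the remaining two.

None of 1PL, GLAD, 2PL, GRM and Bock is identifiable with three users. Hence each has threshold exactly 4, for every $k\ge2$ in the case of GRM and Bock.

**Proof sketch.** On a fixed item, the probabilities of lone dissent are the values of one strictly convex function at $\theta_1,\dots,\theta_4$. The resulting inequalities survive averaging.

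## IV. Limits of ability discovery

### A. Guessing raises the threshold

**Theorem 3.** The 3PL model has threshold exactly 5. This remains true if all items share a known guessing parameter $c\in(0,1/2)$. With four users, the laws compatible with two different rankings contain a nonempty open subset of the laws on patterns with at most two blocks.

**Proof sketch.** Invariance under the permutation $(1\,2)(3\,4)$ amounts to two linear equations in the pool. Four explicit items can be mixed to satisfy both.

In Samejima's model, guessing interacts with the differing slopes of the options. Call an item *monotone* if $P_k(\theta_1)<\dots<P_k(\theta_m)$. On a pool of monotone items, someone who holds the key can find the ranking by counting correct answers.

**Theorem 4.** Let $m\ge3$ and $k\ge2$. Suppose that $\theta_2-\theta_1,\dots,\theta_m-\theta_1$ are linearly independent over $\mathbb Q$, as holds for almost every ability vector. Then some finite pool of Samejima items has a pattern law that is invariant under exchanging users 1 and 2. For $k\ge3$, all its items can be chosen monotone. Hence the threshold is $\infty$.

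**Proof sketch.** Otherwise some statistic, antisymmetric in the two users, has nonnegative mean on all admissible items. We perturb items on which the two users are tied. This gives enough polynomial identities to force the statistic to vanish.

### B. Choosing better options is not enough

A natural weakening of Definition 2 asks only that better users tend to choose better options. Call an item *stochastically increasing* if $\sum_{g\ge h}P_g$ is strictly increasing for each $h=2,\dots,k$. For $k=2$ such items are ordered, so five users suffice. With a third option, the data can lose all information.

**Theorem 5.** For all $m\ge3$, $k\ge3$ and all abilities, some finite pool of stochastically increasing items has exactly the pattern law of $m$ users who answer independently and uniformly at random.

**Proof sketch.** A separating statistic would have to reveal which of two wrong options is better. On an open set of items both orders of these options are admissible, and this forces the statistic to vanish.

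### C. Why the user–option graph is not enough

HnD sorts by the second largest eigenvector of the matrix $U$ with $U_{uv}=\frac1n\sum_{B\ni u,v}1/|B|$, where $B$ runs over all blocks of all questions. ABH sorts by the second smallest eigenvector of the Laplacian $L$ of $CC^\top$.

**Theorem 6.** Fix any $m\ge3$ abilities. Let the pool be a single 1PL item with sufficiently negative difficulty $b$. With probability tending to 1 as $n\to\infty$, both HnD and ABH return the ranking $2,3,\dots,m,1$.

**Proof sketch.** To first order, both methods maximize $\sum_je^{-\theta_j}x_j^2$ over centered unit vectors. The maximizer is explicit and is not monotone.

No other weighting of the graph is correct on all instances either. Call a possibly randomized method *graph-based* if its ranking, up to reversal, depends on $C$ only through the multiset of columns. Such a method ignores which options belong to the same question. Examples are HITS and TruthFinder as formulated in [1], ABH and HnD. The entropy heuristic of [1] only chooses between a ranking and its reverse, so it does not affect this.

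**Theorem 7.** For all $m\ge3$ and $k\ge3$, there are two Bock instances with different rankings and a constant $c_0>0$ with the following property. For all large $n$, every graph-based method errs with probability at least $c_0$ on one of them.

**Proof sketch.** We choose a pool for which exchanging the two best users leaves the expected multiplicity of every column unchanged. A local limit theorem shows that the fluctuations cannot reliably separate the instances.

For $m\ge5$, the error probability of QuartetSort on the same instances decays exponentially in $n$.

## V. Additional Related Work

**Spectral approaches.** The averaging iteration behind HnD is reciprocal averaging, also known as correspondence analysis [4]. Schriever [5] proved ordering theorems for it under order dependence conditions. These concern the joint law of the answers in a population of respondents, whereas we keep the respondents fixed. The edges between overlapping pairs in Algorithm 1 are essentially those of McConnell's incompatibility graph for C1P [6].

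**Ranking without a key.** In the Dawid–Skene model [7] the items are homogeneous, and three users generically identify the parameters up to relabeling [8]. Batchelder and Romney [9] and Parisi et al. [10] recover competences from agreement on homogeneous binary items. Item difficulties enter the models of [11]–[14]. Of these, [11] and [12] fit parametric models, while [13] and [14] give guarantees for recovering binary labels. We know of no earlier work that determines how many users identify the ranking under an unrestricted pool of unkeyed IRT items.

**Determinants and quartets.** Identity (2) is the composition formula of total positivity [15]. Kong [16] multiplies determinants to obtain label-invariant scores in peer prediction. The statistic $\chi$ has the form of the ABBA–BABA count of population genetics [17]. Our contribution is its use for ranking, together with the matching impossibility results.

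## VI. Conclusions

Exact ability discovery needs four users in the standard models without guessing and five in the 3PL model. It cannot be guaranteed for any number of users in Samejima's model. Under the Bock model with three or more options, it also requires knowing which options belong to the same question.

Our negative results are worst-case statements over pools, so they do not contradict the good accuracy of HnD on the pools tested in [1]. We have not evaluated QuartetSort experimentally.

## References

[1] Z. Chen, S. Mitra, R. Ravi, W. Gatterbauer. HITSnDIFFs: From truth discovery to ability discovery by recovering matrices with the consecutive ones property. arXiv:2401.00013.

[2] J. Atkins, E. Boman, B. Hendrickson. A spectral algorithm for seriation and the consecutive ones problem. *SIAM J. Comput.*, 1998.

[3] J. Neyman, E. Scott. Consistent estimates based on partially consistent observations. *Econometrica*, 1948.

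[4] M. Hill. Reciprocal averaging: an eigenvector method of ordination. *J. Ecology*, 1973.

[5] B. Schriever. Scaling of order dependent categorical variables with correspondence analysis. *Int. Statist. Rev.*, 1983.

[6] R. McConnell. A certifying algorithm for the consecutive-ones property. *SODA*, 2004.

[7] A. Dawid, A. Skene. Maximum likelihood estimation of observer error-rates using the EM algorithm. *Appl. Statist.*, 1979.

[8] E. Allman, C. Matias, J. Rhodes. Identifiability of parameters in latent structure models with many observed variables. *Ann. Statist.*, 2009.

[9] W. Batchelder, A. Romney. Test theory without an answer key. *Psychometrika*, 1988.

[10] F. Parisi, F. Strino, B. Nadler, Y. Kluger. Ranking and combining multiple predictors without labeled data. *PNAS*, 2014.

[11] J. Whitehill et al. Whose vote should count more: Optimal integration of labels from labelers of unknown expertise. *NIPS*, 2009.

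[12] R. Anders, W. Batchelder. Cultural consensus theory for the ordinal data case. *Psychometrika*, 2015.

[13] A. Khetan, S. Oh. Achieving budget-optimality with adaptive schemes in crowdsourcing. *NIPS*, 2016.

[14] N. Shah, S. Balakrishnan, M. Wainwright. A permutation-based model for crowd labeling: Optimal estimation and robustness. *IEEE Trans. Inf. Theory*, 2021.

[15] S. Karlin. *Total Positivity*. Stanford University Press, 1968.

[16] Y. Kong. Dominantly truthful multi-task peer prediction with a constant number of tasks. *SODA*, 2020.

[17] E. Durand, N. Patterson, D. Reich, M. Slatkin. Testing for ancient admixture between closely related populations. *Mol. Biol. Evol.*, 2011.

[18] R. Bhattacharya, R. Ranga Rao. *Normal Approximation and Asymptotic Expansions*. Wiley, 1976.

## Appendix: Proofs

### A. Tools

We use three standard facts.

- **(F1)** If 0 is not in the convex hull of a nonempty subset of a finite-dimensional space, some nonzero linear functional is nonnegative on that subset.
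- **(F2)** If 0 is interior to the convex hull of finitely many points, it remains so after a small perturbation of the points.
- **(F3)** The functions $x\mapsto e^{\langle\xi,x\rangle}$ with distinct real vectors $\xi$ are linearly independent on every nonempty open set.

A function $F$ on patterns with at most $k$ blocks is the same as a function on $[k]^m$ that is invariant under relabeling the options. We extend it multilinearly to vectors $w_j\in\mathbb R^k$:
$$F(w_1,\dots,w_m)=\sum_{x\in[k]^m}F(x)\prod_jw_{j,x_j}.$$
Its mean on an item is $F(p_1,\dots,p_m)$. We write $e_h$ for the unit vectors, $\mathbf 1$ for the all-ones vector, and $\circ$ for the entrywise product.

**Lemma 2.** Let $J$ be a set of users in which distinct subsets of equal size have distinct ability sums. Then the functions $\prod_{j\in S}\sigma(a\theta_j+\beta)$, for $S\subseteq J$, are linearly independent on $\{a>0,\ \beta\in\mathbb R\}$.

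*Proof.* Multiply by $\prod_{j\in J}(1+e^{a\theta_j+\beta})$. The function indexed by $S$ becomes
$$\sum_{S\subseteq T\subseteq J}\exp\Big(a\sum_{j\in T}\theta_j+\beta|T|\Big).$$
This is a unitriangular transformation of exponentials that are independent by (F3). ∎

### B. Proof of Theorem 1

(a) Number the users in the C1P order, and number the blocks of each question from left to right. Identity (2) holds for the deterministic vectors $p_j=e_{A_j}$, even when the pairs overlap. For $u<v$ and $h<g$ we have $D^{hg}_{uv}\ge0$. Hence $N(uv;rs)\ge0$ whenever $u<v$ and $r<s$. All pairs in one tree are therefore oriented in the same direction, and it remains to show that the graph is connected.

In any component, choose a pair $u<v$ with $v-u$ maximal. Suppose some block meets the interval $[u,v]$ without containing it or being contained in it. By symmetry, assume that it contains $v$ and $v+1$ but not $u$. The count between the pairs $(u,v)$ and $(u,v+1)$ is the number of questions with $A_v=A_{v+1}\ne A_u$, so it is positive. This contradicts maximality.

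Thus every block is disjoint from $[u,v]$, lies inside it, or contains it. Reversing $[u,v]$ then keeps all blocks consecutive, and uniqueness forces $[u,v]=[1,m]$. So every component contains the pair $\{1,m\}$.

(b) Lemma 1 and the connectivity of the graph of disjoint pairs give $\gamma>0$. That graph has $3\binom m4\le m^4/8$ edges. By Hoeffding's inequality, $|N/n-Q|<\gamma/2$ on all of them, except with probability at most $m^4e^{-n\gamma^2/8}\le\delta$.

On this event, the edges between disjoint pairs with $|N|>n\gamma/2$ connect all pairs, so the tree uses only such edges. On each of them $N$ has the sign of $Q$. By Lemma 1, all pairs are oriented in the same direction. ∎

### C. Proof of Corollary 1

For each item, $\phi=P_k/P_1$ has a continuous positive derivative, and
$$D_{uv}^{1k}=P_1(\theta_u)P_1(\theta_v)\big(\phi(\theta_v)-\phi(\theta_u)\big).$$
So (2) gives $Q(uv;rs)\ge\kappa(\theta_v-\theta_u)(\theta_s-\theta_r)$ for disjoint pairs $u<v$ and $r<s$, where $\kappa>0$ depends only on the pool.

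For $m\ge5$, each of the pairs $\{2,m-1\}$, $\{1,m\}$, $\{1,m-2\}$ and $\{3,m\}$ has ability difference at least $1/2$. The first is disjoint from the other three. Every pair is disjoint from one of the four, because a pair that meets the first two misses one of the last two. Hence $\gamma\ge\kappa/(2m)$, and Theorem 1 gives the upper bound.

For the lower bound, consider the $m-1$ rankings obtained by one adjacent exchange. The finitely many curves $P_h$ are smooth and positive on $[0,1]$. So even with the items and labels revealed, each alternative has Kullback–Leibler divergence $O(n/m^2)$ from the unexchanged instance. By Fano's inequality, the worst-case error probability is at least $1-(O(n/m^2)+\ln2)/\ln(m-1)$. ∎

### D. Proof of Theorem 2

Let $q_j$ be the probability that user $j$ dissents alone. On a fixed item, put $W_h=\prod_{l=1}^4P_h(\theta_l)$. Then
$$q_j=\sum_h\big(1-P_h(\theta_j)\big)\prod_{l\ne j}P_h(\theta_l)=f(\theta_j),\qquad f(\theta)=\sum_hW_h\Big(\frac1{P_h(\theta)}-1\Big).$$
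Each $1/P_h$ is log-convex and hence convex. If $f$ were affine on an interval, every $1/P_h$ would be affine there. A positive affine log-convex function is constant, which would contradict the strict increase of $P_k/P_1$. So $f$ is strictly convex.

For $j=2,3$, write $\theta_j=t_j\theta_1+(1-t_j)\theta_4$. Then $q_j<t_jq_1+(1-t_j)q_4$ on every item, and hence for the pool. The maximum of $q_j$ is therefore attained only at an end. Lemma 1, applied to $Q(14;23)$ and $Q(12;34)$, gives
$$\pi(12|34)>\pi(13|24)>\pi(14|23).$$
This justifies the second step from either end.

Now let $m=3$. The pattern law is invariant under exchanging users 1 and 2 exactly when $\Pr[A_1=A_3]=\Pr[A_2=A_3]$. This says that $\langle p_2-p_1,p_3\rangle$ has mean zero over the pool. For a binary item,
$$\langle p_2-p_1,p_3\rangle=\big(P_2(\theta_2)-P_2(\theta_1)\big)\big(2P_2(\theta_3)-1\big).$$
It vanishes for $P_2=\sigma$ and $\theta_3=0$, and this item belongs to 1PL, GLAD and 2PL.

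On 2PL items the expression takes both signs, according to whether $b<\theta_3$ or $b>\theta_3$. GRM and Bock items with $k$ options approximate these items, by making the extra options negligible. So both signs occur in these models too, and a mixture of two items has mean zero. Observation 1 and Theorem 1 complete the proof. ∎

### E. Proof of Theorem 3

The upper bound is Theorem 1. Let $m=4$ and write $x_j=P_2(\theta_j)$. The permutation $(1\,2)(3\,4)$ fixes the unanimous pattern and the three two-against-two patterns. So it preserves the law exactly when the vector
$$V=(q_1-q_2,\ q_3-q_4)=\big((x_2-x_1)(x_3+x_4-1),\ (x_4-x_3)(x_1+x_2-1)\big)$$
has mean zero over the pool.

Take $\theta=(-R,0,1,2)$ and put $\psi=c+(1-c)\sigma$. Since $0<c<1/2$, we can fix $\beta$ and $\beta'$ with $\psi(\beta)<1/2$ and $\psi(\beta')>1-c$. Consider four items as $R\to\infty$.

| $P_2(\theta)$ | Limit of $(x_1,x_2,x_3,x_4)$ | Signs of $\lim V$ |
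|---|---|---|
| $\psi(\theta+R/2)$ | $(c,1,1,1)$ | $(+,0)$ |
| $\psi(\theta/R+\beta)$ | $(\psi(\beta-1),\psi(\beta),\psi(\beta),\psi(\beta))$ | $(-,0)$ |
| $\psi(R(\theta-3/2))$ | $(c,c,c,1)$ | $(0,-)$ |
| $\psi(\theta+\beta')$ | $(c,\psi(\beta'),\psi(\beta'+1),\psi(\beta'+2))$ | $(+,+)$ |

The origin is interior to the convex hull of the four limits. By (F2), the same holds for the four vectors $V$ at some finite $R>1$. A mixture therefore has mean zero, and Observation 1 applies.

For the last claim, Lemma 2 applies to these abilities. It shows that no nonzero function of the answers has mean zero on all items. So the pattern laws of finitely many items affinely span the simplex of laws. Give these items small positive weights, and weight the four items above so that $V$ again has mean zero. The resulting law is interior to the set of laws for $\theta$. By its symmetry, it is also interior to the set of laws for the permuted abilities. ∎

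### F. Proof of Theorem 4

Shift the abilities so that $\theta_1=0$. Call an item (1) *admissible* if it is monotone or if $k=2$. Put $w_{jh}=1+B_he^{a_h\theta_j}$.

Suppose that no finite pool of admissible items has an invariant law. Apply (F1) to the differences between an item's law and its image under the exchange. These differences lie in the space of antisymmetric functions on patterns. We obtain a nonzero label-invariant $F$, antisymmetric in its first two arguments, with
$$F(w_1,\dots,w_m)\ge0\quad\text{on all admissible items.} \tag{3}$$

*Step 1: items that tie users 1 and 2.* Fix slopes with $(\ln2)/\theta_2<a_1<\dots<a_k$, and fix $\eta\in\mathbb R^k$. For small $t\ge0$, set
$$\rho_h=2+t\eta_h,\qquad B_h=\frac{\rho_h-1}{e^{a_h\theta_2}-\rho_h}>0.$$
Then $w_2=2w_1+t\,\eta\circ w_1$, so $p_1=p_2$ at $t=0$.

We claim that, at $t=0$, the function $P_k$ is strictly increasing on $[\theta_2,\infty)$. The logarithmic derivative $\ell_h$ of $1+B_he^{a_h\theta}$ is positive and satisfies $\ell_h'=\ell_h(a_h-\ell_h)$. For $h<k$, the function $\ell_k-\ell_h$ thus has positive derivative at each of its zeros. So it has at most one zero, and is positive to the right of it. Its integral over $[\theta_1,\theta_2]$ is $\ln2-\ln2=0$, so it has a zero inside that interval. Hence every ratio $P_k/P_h$ with $h<k$ strictly increases on $[\theta_2,\infty)$, which proves the claim.

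*Step 2: perturbing the tie.* For $t>0$, the difference $P_k(\theta_2)-P_k(\theta_1)$ has the sign of $\eta_k-\langle\eta,p_1\rangle$. If this quantity is positive at $t=0$, then by Step 1 the item is monotone for small $t>0$. Antisymmetry gives
$$F(w_1,w_2,w_3,\dots,w_m)=t\,F(w_1,\eta\circ w_1,w_3,\dots,w_m).$$
Divide (3) by $t$ and let $t\to0$. At $t=0$, the linear form
$$\eta\mapsto F(w_1,\eta\circ w_1,w_3,\dots,w_m)$$
is thus nonnegative on the half-space $\eta_k>\langle\eta,p_1\rangle$. It therefore vanishes on the boundary hyperplane.

For $k\ge3$, this hyperplane contains the vector $\eta$ with $\eta\circ w_1=e_1-e_2$. For $k=2$, every $\eta$ gives admissible items, so the form vanishes everywhere. In both cases, at $t=0$ and for all slopes in our open set,
$$F(w_1,e_1-e_2,w_3,\dots,w_m)=0. \tag{4}$$

*Step 3: algebraic independence.* Regard $E_{jh}=e^{a_h\theta_j}$, for $j\ge2$ and $h\in[k]$, as functions of the slopes. Since $\theta_2,\dots,\theta_m$ are independent over $\mathbb Q$, distinct monomials in the $E_{jh}$ are distinct exponentials. By (F3), these $(m-1)k$ functions are algebraically independent over $\mathbb R$. At $t=0$,
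$$E_{2h}=2+\frac1{w_{1h}-1},\qquad E_{jh}=\frac{w_{jh}-1}{w_{1h}-1}\quad(j\ge3).$$
So the $(m-1)k$ functions $w_{jh}$ with $j\ne2$ generate a field of transcendence degree $(m-1)k$. They are therefore algebraically independent too, and (4) holds for arbitrary vectors $w_1,w_3,\dots,w_m$.

By label invariance, the same holds with any $e_g-e_h$ in the second position. So $F$ does not depend on the answer of user 2. By antisymmetry, it does not depend on that of user 1 either. Then $F=-F$, a contradiction. ∎

### G. Proof of Theorem 5

Let $V_0=\{z\in\mathbb R^k:\sum_hz_h=0\}$. Let $K\subset V_0$ be the open cone on which $\sum_{g\ge h}z_g>0$ for $h=2,\dots,k$. Call a sequence $y_1,y_2,\ldots$ in $V_0$ *increasing* if all its increments lie in $K$. For an increasing sequence and small $\varepsilon>0$, the vectors $p_j=(\mathbf 1+\varepsilon y_j)/k$ belong to a stochastically increasing item. To obtain it, interpolate linearly and continue a short distance beyond both ends.

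Suppose the theorem fails. By (F1), there is a nonzero label-invariant $F$ that has mean zero under uniform answers and nonnegative mean on every stochastically increasing item. The polynomial $F(\mathbf 1+y_1,\dots,\mathbf 1+y_m)$ on $V_0^m$ is nonzero and has no constant term. It has no linear term either, since $V_0$ carries no nonzero label-invariant linear form. Let $H$ be its nonzero homogeneous part of lowest degree. Letting $\varepsilon\to0$ shows that $H\ge0$ on increasing sequences.

Let $r\ge2$ be the largest user on whom $H$ depends. Write
$$H=H_0(y)+\langle y_r,G(y)\rangle,\qquad y=(y_1,\dots,y_{r-1}).$$
Here $G$ is a nonzero $V_0$-valued polynomial that commutes with relabeling the options. For increasing $y$ and $z\in K$, take $y_r=y_{r-1}+tz$ and let $t\to\infty$. This gives $\langle z,G(y)\rangle\ge0$. Since $e_2-e_1$ lies in the closure of $K$, we get $G_2(y)\ge G_1(y)$ for every increasing $y$.

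Let $\tau$ exchange options 1 and 2. Because $k\ge3$, the open set $K\cap\tau K$ contains $(-1,\dots,-1,k-1)$. So there is a nonempty open set of sequences $y$ for which both $y$ and $\tau y$ are increasing. On this set we also have
$$G_1(y)=G_2(\tau y)\ge G_1(\tau y)=G_2(y).$$
Hence $G_1=G_2$ on an open set, and therefore identically. By relabeling, all coordinates of $G$ are equal. They sum to zero, so $G=0$, a contradiction. ∎

### H. Proof of Theorem 6

Put $\varepsilon=e^b$ and $d_j=e^{-\theta_j}$, so that $d_1>\dots>d_m$. User $j$ dissents alone with probability $\varepsilon d_j+O(\varepsilon^2)$. All other non-unanimous patterns have probability $O(\varepsilon^2)$.

Let $x\perp\mathbf 1$ be a unit vector. A unanimous question contributes 0 to $n\,x^\top Ux$ and $m$ to $x^\top Lx$. A question with lone dissenter $j$ contributes $\frac m{m-1}x_j^2$ and $m-1-mx_j^2$, respectively. Hence
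$$x^\top(\mathbb EU)x=\frac{\varepsilon m}{m-1}\sum_jd_jx_j^2+O(\varepsilon^2),$$
$$x^\top(\mathbb EL/n)x=m-\varepsilon\sum_jd_j-\varepsilon m\sum_jd_jx_j^2+O(\varepsilon^2).$$

The equation $\sum_j1/(d_j-\lambda)=0$ has a root in each of the $m-1$ intervals $(d_{j+1},d_j)$. Each root is an eigenvalue of the form $\sum_jd_jx_j^2$ on $\mathbf 1^\perp$, with eigenvector $x_j=1/(d_j-\lambda)$. These are all the eigenvalues, so the largest is simple and lies in $(d_2,d_1)$. Its eigenvector satisfies
$$x_2<x_3<\dots<x_m<0<x_1.$$
Simple eigenvectors depend continuously on the matrix. So for small $\varepsilon$, the relevant eigenvectors of $\mathbb EU$ and $\mathbb EL/n$ are simple and have this strict order. The law of large numbers transfers the order to $U$ and $L$. ∎

### I. Proof of Theorem 7

*Step 1: equal expected column counts.* For each nonempty $T\subseteq[m-2]$, define on an item
$$V_T=\sum_h(p_{mh}-p_{m-1,h})\prod_{j\in T}p_{jh}.$$
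This is the probability that $T\cup\{m\}$ is unanimous minus the probability that $T\cup\{m-1\}$ is.

Take $\theta_j=2^j$ for $j\le m-2$, $\theta_{m-1}=R$ and $\theta_m=2R$. For $a>0$, $\beta\in\mathbb R$ and $t\in\{1/3,2/3\}$, consider the Bock item whose first three options have weights
$$1,\qquad t\,e^{a\theta+\beta},\qquad(1-t)\,e^{(a+1/R)\theta+\beta}.$$
Give each further option $h$ the weight $e^{-h\theta}/R$.

Let $R\to\infty$ and write $s_j=\sigma(a\theta_j+\beta)$. For $j\le m-2$,
$$p_j\to(1-s_j,\ ts_j,\ (1-t)s_j,\ 0,\dots,0).$$
Users $m-1$ and $m$ concentrate on options 2 and 3, with odds $t:(1-t)e$ and $t:(1-t)e^2$. So $p_m-p_{m-1}\to\Delta_t(e_3-e_2)$ with $\Delta_t>0$, and
$$V_T\to\pm\,\Delta_t\,\frac{2^{|T|}-1}{3^{|T|}}\prod_{j\in T}s_j.$$
The sign is $+$ for $t=1/3$ and $-$ for $t=2/3$.

By Lemma 2, finitely many choices of $(a,\beta)$ make the limits for $t=1/3$ a basis of the space of vectors $(V_T)_T$. The limits for $t=2/3$ are negative multiples of these. So 0 is interior to the convex hull of the limits. By (F2), for large $R$ there is a finite pool on which every $V_T$ has mean zero.

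For this pool, the probability that any given set of users is unanimous is unchanged by exchanging $m-1$ and $m$. Let $Z_B$ indicate that the nonempty set $B$ is a block. A nonempty set $S$ is unanimous with probability $\sum_{B\supseteq S}\mathbb EZ_B$. By Möbius inversion, $\mathbb EZ$ is also unchanged. Our two instances use this pool, with and without the top two abilities exchanged.

*Step 2: fluctuations.* A graph-based method sees only the sum $\Sigma_n$ of $n$ independent copies of $Z$. In both instances $Z$ has the same mean $\mu$. It also has the same finite support, because every pattern with at most $k$ blocks has positive probability. Let $z_0$ be a support point, and let $\Lambda$ be the lattice generated by the differences of support points. Let $d$ be its rank.

We use the following consequence of the lattice local limit theorem [18, §22]. For each of the two laws there is $c_1>0$ such that, for large $n$,
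$$\Pr[\Sigma_n=z]\ge c_1n^{-d/2}\quad\text{for all }z\in nz_0+\Lambda\text{ with }\|z-n\mu\|\le\sqrt n.$$
Since $n\mu$ lies in the affine span of this coset, there are $\Omega(n^{d/2})$ such points. They are the same for both instances. Hence the overlap
$$\sum_z\min\big(\Pr[\Sigma_n=z],\ {\Pr}'[\Sigma_n=z]\big)$$
is bounded below by a positive constant. The two rankings differ, so this overlap is a lower bound on the sum of the two error probabilities. ∎
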